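# The Parameter of Integral Barriers for Semi-Infinite Programs over $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre showed that integrating one fixed barrier function over the constraints of a semi-infinite program need not give a self-concordant barrier. We ask how much is gained if the constraints may be rewritten and weighted freely, and each receives its own convex kernel. The weights must not depend on the current point, and no variables are added.

We answer this for the unit ball of $\ell_p^n$, with $1<p<\infty$ fixed and $n\to\infty$. The best self-concordance parameter of such an integral barrier is $\exp(\Theta(\sqrt n))$ for $p<2$, equals $1$ for $p=2$, and is $\exp(\Theta(\sqrt{n\log n}))$ for $p>2$. Thus integral barriers exist for all these sets, but for $p\ne2$ their parameter is superpolynomial, while unrestricted barriers achieve $n$.

**AMS subject classification.** Primary: 90C34, 90C51.

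**Key words.** Semi-infinite program, integral barrier, self-concordance, lower bound.

## 1. Introduction

A natural way to extend interior-point methods to infinitely many constraints is to replace the sum in the logarithmic barrier by an integral, see e.g. [2, 9, 10]. Jarre [3] gave a planar system, indexed by $[0,1]$, for which no single kernel turns this integral into a self-concordant barrier. He also argued, omitting the estimates, that boundary pieces like $x_2\ge x_1^2$ and $x_2\ge x_1^4$ require incompatible kernels.

These arguments fix the description of the feasible set and use one kernel for all constraints. In this paper we remove both restrictions and determine the cost that remains for $\ell_p$ balls.

Consider a convex body
$$\mathcal S=\{x\in\mathbb R^n\mid a(t)^Tx\le b(t)\ \text{ for } t\in\Omega\}.\tag{1}$$
An *integral barrier* for $\mathcal S$ is a barrier of the form
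$$\varphi(x)=\int_\Omega\phi_t\big(b(t)-a(t)^Tx\big)\,d\mu(t),\qquad x\in\operatorname{int}(\mathcal S),\tag{2}$$
subject only to the following assumption.

**Assumption 1** *The measure $\mu$ is nonnegative and $\sigma$-finite, and $a$, $b$ and $(t,r)\mapsto\phi_t(r)$ are measurable. Each $\phi_t$ is finite and convex on the set of slacks that occur in* (2). *The integral converges absolutely.*

A convex $C^3$ function $\varphi$ on $\operatorname{int}(\mathcal S)$ is a $\vartheta$-self-concordant barrier [6], $\vartheta\ge1$, if it tends to infinity at the boundary and, for all $x$ and $h$,
$$|\nabla^3\varphi(x)[h,h,h]|\le2\,\nabla^2\varphi(x)[h,h]^{3/2},\qquad \nabla\varphi(x)[h]^2\le\vartheta\,\nabla^2\varphi(x)[h,h].\tag{3}$$
Let $\vartheta_{\rm int}(\mathcal S)$ be the infimum of $\vartheta$ over all descriptions (1) of $\mathcal S$ and all self-concordant barriers (2).

For vectors of any length put $f(x)=\sum_i|x_i|^p$, and let $B_p^n=\{x\in\mathbb R^n\mid f(x)\le1\}$. The ball $B_4^n$ has boundary points of both types discussed by Jarre. We prove that, for fixed $p$ and $n\to\infty$,
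$$\log\vartheta_{\rm int}(B_p^n)=\begin{cases}\Theta(\sqrt n)&\text{for }1<p<2,\\ 0&\text{for }p=2,\\ \Theta(\sqrt{n\log n})&\text{for }2<p<\infty.\end{cases}\tag{4}$$

The case $p=2$ is elementary. For a standard Gaussian vector $y$, the usual barrier with parameter $1$ satisfies
$$-\log(1-\|x\|_2^2)=\int_0^\infty E\big[\cosh(\sqrt{2\lambda}\,y^Tx)-1\big]\,e^{-\lambda}\,\frac{d\lambda}{\lambda},$$
and the term in brackets is a convex function of the slack $\|y\|_2-y^Tx$.

For barriers of unrestricted form, Bubeck, Cohen, Lee and Li [1] proved polynomial lower bounds on $B_p^n$, $p>2$, which are nearly linear in $n$ for sign-symmetric barriers. Recent bounds for the associated cones are in [8]. Such bounds cannot grow faster than $n$, since every convex body has an $n$-self-concordant barrier [5]. We know of no earlier superpolynomial lower bound for the class (2) on sets where it contains self-concordant barriers.

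The lower bounds in (4) are derived in Section 2, and the matching barriers are constructed in Section 3. From now on $p\ne2$ and $1/p+1/q=1$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

## 2. A lower bound for integral barrier functions

Let $\varphi$ be a $\vartheta$-self-concordant integral barrier for $B_p^n$. We turn $\varphi$ into a measure on half-spaces, and then test this measure on random points near the boundary.

**A measure on half-spaces.** We claim that there is a $\sigma$-finite measure $\nu$ on $\{\|y\|_q>1\}$ for which $N(x):=\nu\{y\mid y^Tx\ge1\}$ satisfies
$$\frac1{1-\|x\|_p}-2\ \le\ N(x)\ \le\ \frac{2\vartheta}{1-\|x\|_p}\qquad\text{for }\tfrac12\le\|x\|_p<1.\tag{5}$$

Put $\Phi(x)=\varphi(x)+\varphi(-x)-2\varphi(0)$. For $|r|<\|a(t)\|_q$, convexity gives
$$\phi_t(b(t)-r)+\phi_t(b(t)+r)-2\phi_t(b(t))=\int(|r|-\xi)_+\,d\sigma_t(\xi).$$
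Here $\sigma_t$ is the measure on $[0,\|a(t)\|_q)$ whose distribution function is the right derivative of the left side. The atoms at $\xi=0$ contribute to $\Phi$ a nonnegative function that is homogeneous of degree one. It is bounded by $\Phi(x)=O(\|x\|^2)$, so it vanishes. For $\xi>0$ we have $(|a^Tx|-\xi)_+=\xi\sum_\pm(\pm a^Tx/\xi-1)_+$. Taking image measures, we obtain
$$\Phi(x)=\int(y^Tx-1)_+\,d\nu(y).$$

Fix $\|u\|_p=1$ and let $g(r)=\Phi(ru)$ for $0<r<1$. Differentiation from the right gives
$$g'(r)=\int_{\{r\,y^Tu\ge1\}}y^Tu\,d\nu(y).$$
We use two facts from [6, Theorem 2.1.1 and Proposition 2.3.2]. For an interior point $x$ and a boundary point $x+h$, one has $\nabla^2\varphi(x)[h,h]\ge1$ and $\nabla\varphi(x)[h]\le\vartheta$. Hence $g''(r)\ge2/(1-r)^2$ and $g'(r)\le2\vartheta/(1-r)$. For $r\ge\frac12$ the formula for $g'$ shows
$$\tfrac12\big(g'(r)-g'(\tfrac12)\big)\le N(ru)\le g'(r),$$
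and (5) follows. Countably many of the sets measured in (5) cover $\{\|y\|_q>1\}$, so $\nu$ is $\sigma$-finite.

**Test points.** For $x\in\mathbb R^{n-1}$ and a depth $\delta>0$ let $Q(x,\delta)=(x,f(x)+\delta)\in\mathbb R^n$. Suppose that bounded random vectors $X,X^j$, depths $\delta,\delta_j$ and finitely many weights $c_j\ge0$ satisfy
$$P[Q(X,\delta)\in H]\le\sum_jc_j\,P[Q(X^j,\delta_j)\in H]\quad\text{for every closed half-space }H.\tag{6}$$
Then
$$\frac1\delta\le2\vartheta\sum_j\frac{c_j}{\delta_j}.\tag{7}$$

Indeed, the affine bijection $T_\epsilon(x,z)=(\epsilon^{1/p}x,\,1-\epsilon z/p)$ satisfies
$$1-\|T_\epsilon Q(x,\delta)\|_p=\epsilon\delta/p+O(\epsilon^2)$$
uniformly for bounded $x$. Apply (6) to $H=\{w\mid y^TT_\epsilon w\ge1\}$ and integrate with respect to $\nu$. Then insert (5), multiply by $\epsilon/p$, and let $\epsilon\to0$.

**From probabilities to exponential moments.** Let $Z$ be a sum of at most $n$ independent bounded variables $Z_i$ with essential suprema $\bar Z_i$. Suppose that, for some $D\ge1$,
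$$Ee^{\lambda(Z_i-\bar Z_i)/2}\le D\,Ee^{\lambda(Z_i-\bar Z_i)}\qquad\text{for all } i\text{ and all }\lambda>0.\tag{8}$$
We show that
$$\inf_{\lambda\ge0}Ee^{\lambda Z}\le2^{11}n^3D^2\,P[Z\ge0].\tag{9}$$
The argument uses Cramér's classical exponential tilting. A comparison of this kind for uniform measures on convex bodies is proved in [7].

Inequality (9) is clear if $P[Z\ge0]\ge\frac12$ or if $Z\le0$ almost surely. Otherwise let $P_\lambda$ have density proportional to $e^{\lambda Z}$, and choose $\lambda>0$ with $P_\lambda[Z\ge0]=\frac12$. Put $w=2\log(16nD)$. The $Z_i$ are independent under $P_\lambda$, and (8) with Markov's inequality gives
$$P_\lambda[\lambda(\bar Z_i-Z_i)>w]\le De^{-w/2}=\frac1{16n}.$$

Take two independent samples $(Z_i)$ and $(Z_i')$ from $P_\lambda$. With probability at least $\frac14-\frac18$, we have $Z<0\le Z'$ and $\lambda|Z_i-Z_i'|\le w$ for all $i$. Replace the $Z_i$ by the $Z_i'$ one at a time. On this event, one of the at most $n$ resulting sums lies in $[0,w/\lambda]$. Each of these sums has the law of $Z$ under $P_\lambda$. Thus $P_\lambda[0\le\lambda Z\le w]\ge1/(8n)$, and so $P[Z\ge0]\ge e^{-w}Ee^{\lambda Z}/(8n)$. This is (9).

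Condition (8) holds if $Z_i$ takes finitely many values, each with probability at least $1/D$. It holds with $D=2$ if $Z_i=h(U)$, where $U$ is uniform on a compact interval and $h$ is continuous and concave with maximizer $u^*$. For this, integrate the exponential of $\lambda$ times the inequality
$$\tfrac12\big(h(u)-h(u^*)\big)\le h\big(\tfrac{u+u^*}2\big)-h(u^*).$$

**Uniform coordinates.** Let $U$ be uniform on $[1,2]$ and $h(u)=yu-u^p$. Then
$$\frac{d^2}{d\lambda^2}\log Ee^{\lambda h(U)}\ge\frac c{\lambda^2}\qquad\text{for all }y\in\mathbb R,\ \lambda\ge1.\tag{10}$$

To see this, let $u^*$ maximize $h$ on $[1,2]$, and put $\zeta=|h'(u^*)|$ and $V=\lambda(h(u^*)-h)$. We need a constant lower bound for the variance of $V$ under the density proportional to $e^{-V}$. At distance $t$ from $u^*$,
$$\lambda(\zeta+ct)\le|V'|\le\lambda(\zeta+Ct).$$
Let $r=1/\max\{\sqrt\lambda,\lambda\zeta\}\le1$. Then $V\le C$ on a subinterval of length $r/2$, so the density is at most $C/r$.

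Now let $\epsilon\le1$. If $V$ varies by at most $2\epsilon$ on an interval of length $t$ on one side of $u^*$, then $\lambda(\zeta t+ct^2/2)\le2\epsilon$, and so $t\le C\sqrt\epsilon\,r$. Hence $V$ is within $\epsilon$ of its mean with probability at most $C\sqrt\epsilon$. A small constant $\epsilon$ gives (10).

**Discrete blocks.** For a probability measure $\alpha$ write $\hat\alpha(y,\lambda)=\int e^{y^Tx-\lambda f(x)}d\alpha(x)$. We construct finitely supported probability measures $\alpha,\beta_0,\dots,\beta_{s-1}$ on $\mathbb R^{2s-1}$, all of whose atoms have mass at least $(24s)^{-s}$, such that
$$\beta_j\ge\tfrac12\alpha,\qquad \hat\beta_j(y,\lambda)\ge e^{\gamma}\hat\alpha(y,\lambda)\quad\text{for all }y\text{ and }2^{j-1}\le\lambda\le2^{j+2}.\tag{11}$$
This is the only step of the section that uses $p\neq2$. There are two cases.

1.) For $p<2$ we obtain $s=1$ and $\gamma=c$. Let $\alpha$ be uniform on $\{\pm r\}$. Let $\beta'$ have mass $\frac34$ at $0$ and mass $\frac18$ at each of $\pm2r$. With $A=\lambda r^p$, $u=\cosh(ry)$ and $\rho=e^{-2^pA}$, we have $\hat\alpha=ue^{-A}$ and
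$$\hat\beta'=\frac{3-\rho}4+\frac{\rho u^2}2\ge u\sqrt{\rho(3-\rho)/2}.$$
Thus $\log(\hat\beta'/\hat\alpha)\ge(1-2^{p-2})A-O(A^2)$, uniformly in $y$. For a small fixed $r>0$, the measure $\beta_0=(\alpha+\beta')/2$ satisfies (11).

2.) For $p>2$ we obtain $\gamma=c\log s$ for every large $s$. We exploit that $|x_i|^p$ is flatter than $x_i^2$ at zero. The same feature underlies the second derivative test for Schoenberg's problem [4].

On $\mathbb R^s$ let $\alpha'$ be uniform on $\{\pm re_i\}$. Let $\beta'$ be the average of the uniform measures on the three sets
$$\{0\},\qquad\{\pm2re_i\},\qquad\{\pm rs^{-1/p}\}^s.$$
With $A=\lambda r^p$ we have $\hat\alpha'=ue^{-A}$ and $3\hat\beta'=1+ve^{-2^pA}+we^{-A}$, where
$$u=\frac1s\sum_i\cosh(ry_i),\quad v=\frac1s\sum_i\cosh(2ry_i),\quad w=\prod_i\cosh(s^{-1/p}ry_i).$$
Put $\kappa=2^{-p-1}(1-2/p)$. We claim that, for large $s$,
$$3\hat\beta'\ge e^{A/2}\hat\alpha'\qquad\text{whenever }\tfrac\kappa8\log s\le A\le\kappa\log s.\tag{12}$$

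If this fails, then $u>e^{A/2}\ge2\cosh1$, $v<ue^{2^pA}$, and $w<ue^{A/2}<u^2$. Let $\xi$ be the fraction of indices with $|ry_i|\ge1$. Since $\cosh^2t\le\cosh2t$, the Cauchy–Schwarz inequality gives $u\le\cosh1+\sqrt{\xi v}$. Therefore $\xi\ge u^2/(4v)\ge ue^{-2^pA}/4$. Using $\log\cosh t\ge t^2/3$ for $|t|\le1$, we find
$$\log w\ge\tfrac13\,\xi s^{1-2/p}\ge\tfrac1{12}\,u\,s^{(1-2/p)/2}\ge2u$$
for large $s$. This contradicts $w<u^2$ and proves (12).

Now define $r_j>0$ by $r_j^p=2^{-j-2}\kappa\log s$ for $0\le j<s$. To sample from $\alpha$, place $r_0,\dots,r_{s-1}$, with independent uniform signs, in distinct uniformly random positions among the $2s-1$ coordinates. The other coordinates are zero.

Given the positions and signs of all $r_i$ with $i\ne j$, the remaining $s$ coordinates have the law $\alpha'$ with $r=r_j$. Define $\beta_j$ by replacing this conditional law with $(\alpha'+\beta')/2$. Averaging (12) over the conditioning gives (11) with $e^\gamma=s^{\kappa/16}/6$. Every atom has mass at least $(4s)^{-(s-1)}2^{-s}/6\ge(24s)^{-s}$.

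**Combining the scales.** Let $n$ be large. For $p<2$ take $s=1$ and $k=m=\lfloor\sqrt n/3\rfloor$. For $p>2$ take
$$s=\lfloor n^{1/4}\rfloor,\qquad m=\Big\lfloor\tfrac13\sqrt{n/\log n}\Big\rfloor,\qquad k=s\Big\lfloor\frac{\sqrt{n\log n}}{3s}\Big\rfloor.$$

We build $X\in\mathbb R^{n-1}$ from independent pieces. For each $0\le i<k/s$ it contains a group of $m$ blocks, each a sample of $\alpha$ multiplied by $2^{-is/p}$. These occupy at most $2km\le2n/9$ coordinates. The other coordinates, of which there are at least $n/2$, are uniform on $[1,2]$.

For $j=is+j'$ with $0\le j'<s$, define $X^j$ in the same way, but with $\beta_{j'}$ in place of $\alpha$ in group $i$. Put
$$\delta=n2^{-k},\qquad M=2^{11}n^3(24s)^{2s}.$$
We claim that every closed half-space $H$ satisfies
$$\begin{aligned}P[Q(X,\delta)\in H]\le{}&e^4M\,P[Q(X,\delta+1)\in H]\\&+e^{-m\gamma}M\Big(\sum_{j=0}^{k-1}P[Q(X^j,\delta)\in H]+P[Q(X,\delta/2)\in H]\Big).\end{aligned}\tag{13}$$

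If $H$ is stable under increasing the last coordinate, the first term on the right suffices. Otherwise $H=\{(x,z)\mid z\le z_0+y^Tx\}$, and the left side is $P[Z\ge0]$ for
$$Z=z_0+y^TX-f(X)-\delta.$$
Define $Z^j$ likewise from $X^j$. Inequality (9) applies, with the factor $M$, to $Z-1$, to $Z^j$ and to $Z+\delta/2$. These variables correspond to the three kinds of terms on the right of (13).

Let $\Lambda(\lambda)=\log Ee^{\lambda Z}$ and $\Lambda_j(\lambda)=\log Ee^{\lambda Z^j}$. By (11) and the homogeneity of $f$,
$$\Lambda_j\ge\Lambda-m\log2\ \text{ on }[0,\infty),\qquad\Lambda_j\ge\Lambda+m\gamma\ \text{ on }[2^{j-1},2^{j+2}].\tag{14}$$
By (10), $\Lambda''(\lambda)\ge c_0n/\lambda^2$ for $\lambda\ge1$, where $c_0\in(0,1]$ depends only on $p$. For large $n$ we have $c_0n/6\ge m\gamma+m\log2$.

We may assume $P[Z\ge0]>0$. Since $Z$ has no atoms, $\Lambda$ then tends to infinity. It attains its minimum $\Lambda^*$ over $[0,\infty)$ at some $\lambda^*$, and $P[Z\ge0]\le e^{\Lambda^*}$.

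If $\lambda^*\ge2$, integrating the bound on $\Lambda''$ gives $\Lambda(t\lambda^*)\ge\Lambda^*+c_0n(t-1-\log t)$ for $t\ge\frac12$. By convexity,
$$\Lambda(\lambda)\ge\Lambda^*+c_0n/6\qquad\text{for }\lambda\notin[\lambda^*/2,\,2\lambda^*].\tag{15}$$
We distinguish three cases.

1.) Let $\lambda^*<2$. Then $\Lambda'(4)\ge c_0n/4\ge1$. Hence $\Lambda(\lambda)-\lambda$ is minimized in $[0,4]$, and its minimum is at least $\Lambda^*-4$. Apply (9) to $Z-1$.

2.) Let $2^j\le\lambda^*<2^{j+1}$ with $1\le j<k$. Then (14) and (15) give $\Lambda_j\ge\Lambda^*+m\gamma$ on all of $[0,\infty)$. Apply (9) to $Z^j$.

3.) Let $\lambda^*\ge2^k$. For $\lambda\ge\lambda^*/2$ we have $\lambda\delta/2\ge n/4$, and for smaller $\lambda$ we have (15). Thus $\Lambda(\lambda)+\lambda\delta/2\ge\Lambda^*+m\gamma$ on $[0,\infty)$. Apply (9) to $Z+\delta/2$.

This proves (13). By (7),
$$1\le2\vartheta M\big(e^4n2^{-k}+(k+2)e^{-m\gamma}\big).$$
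Here $\log M=O(n^{1/4}\log n)$. Both $k$ and $m\gamma$ are at least $c\sqrt n$ for $p<2$, and at least $c\sqrt{n\log n}$ for $p>2$. We have proved the following.

**Theorem 1** *Let $1<p<\infty$, $p\ne2$, and let $n$ be sufficiently large in terms of $p$. Every $\vartheta$-self-concordant barrier for $B_p^n$ of the form* (2) *that satisfies Assumption 1 has*
$$\vartheta\ge e^{c\sqrt n}\ \text{ if }p<2,\qquad\vartheta\ge e^{c\sqrt{n\log n}}\ \text{ if }p>2.$$

**Discussion**

The square root comes from dividing the coordinates among $k$ scales, with $m$ blocks at each scale and $km\approx n$. Half-spaces that resolve one of these scales cost a factor $e^{m\gamma}$. Half-spaces that are coarser than all of them cost a factor of about $2^k$. Our choice of $k$ balances the two.

Theorem 1 bounds the barrier parameter, and not the iteration count of a particular method. It does not cover auxiliary variables, nonlinear functions of an integral such as the universal barrier [5, 6], or weights and nodes that move with $x$, as in the implicit barrier of [3, Section 3]. For $p\ne2$, some such departure from (2) is necessary to obtain a polynomial parameter.

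## 3. A matching barrier function

The formula for $p=2$ works because $e^{u^2}$ is the Laplace transform of a probability measure. For $p\neq2$ we approximate $e^{|u|^p}$ by such a transform. The error is small outside a limited range of scales of $u$, so at most scales only a few coordinates of a given point contribute to it.

**A one-dimensional transform.** Let $f^*(y)=(p-1)(|y|/p)^q$ be the conjugate of $|u|^p$, and set
$$\rho(y)=\sqrt{\frac{(f^*)''(y)}{2\pi}}\;e^{-f^*(y)}\big(1-|y|^{-q/2}\big)\quad\text{for }|y|\ge1,$$
with $\rho=0$ elsewhere. Put $R(u)=\int e^{uy}\rho(y)\,dy$. For $u>0$ the substitution $y=u^{p-1}v$ gives
$$e^{-u^p}R(u)=u^{p/2}\int\sqrt{\frac{(f^*)''(v)}{2\pi}}\;e^{-u^p(1-v+f^*(v))}\big(1-u^{-p/2}|v|^{-q/2}\big)_+\,dv.$$
The convex function $1-v+f^*(v)$ has its nondegenerate minimum $0$ at $v=p$. Laplace's method and symmetry yield
$$R(u)=e^{|u|^p}\big(1-p^{-q/2}|u|^{-p/2}+O(|u|^{-p})\big)\qquad(|u|\to\infty).\tag{16}$$
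The same method shows that the density $e^{uy}\rho(y)/R(u)$ has variance, and second moment about $f'(u)$, both asymptotic to $f''(u)$.

Let $\bar\omega$ be $\rho(y)\,dy$ plus a unit mass at $0$. A subscript $u$ on a measure means that it is multiplied by $e^{uy}$ and normalized. Put $\sigma(u)^2=(1+|u|)^{p-2}$. The asymptotics above, and continuity on compact sets, give for all $u\in\mathbb R$
$$\operatorname{Var}(\bar\omega_u)\ge c\,\sigma(u)^2,\qquad\int(y-f'(u))^2\,d\bar\omega_u\le C\sigma(u)^2.\tag{17}$$

By (16) we can fix $U\ge1$ such that $1+R(u)\le e^{|u|^p}$ for $|u|\ge U$. Let $\eta_0=1/(2+2R(U))$, and put
$$\eta=\eta_0\ \text{ if }p<2,\qquad\eta=\eta_0/n\ \text{ if }p>2.$$
Since $\int_{|y|\ge Y}\cosh(Uy)\rho\,dy\le Ce^{-cY^q}$, this integral is at most $\eta$ for $Y=C(\log(1/\eta))^{1/q}$.

Let $\omega$ be the probability measure with density $\eta\rho$ on $0<|y|<Y$, density $\rho$ on $|y|\ge Y$, and its remaining mass at $0$. That mass is at least $\frac12$, because
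$$\int_{y\ne0}\cosh(Uy)\,d\omega\le\frac{\eta}{2\eta_0}\le\frac12.$$
We need three properties of $\omega$ and of its transform
$$L(u)=\int e^{uy}d\omega=1+\int(\cosh(uy)-1)\,d\omega.$$

First, $1\le L\le1+R$. For $|u|\le U$ we have $L(u)\le1+(u/U)^2\eta/(2\eta_0)$. This is at most $1+|u|^p$ if $p<2$, and at most $1+1/n$ if $p>2$. In both cases,
$$\prod_{i=1}^nL(u_i)\le e^{1+f(u)}\qquad\text{for all }u\in\mathbb R^n.\tag{18}$$

Second, consider the even function $\ell(u)=(|u|^p-\log L(u))_+\le|u|^p$. For $|u|^{p-1}\ge2Y$ we have $L(u)\ge R(u)-R(0)e^{|u|^p/2}$. By (16), $\ell(u)\le C|u|^{-p/2}$ whenever $|u|^p\ge C\log(1/\eta)$. Hence
$$\int_0^\infty\ell(u)\,\frac{du}u\le C\log(1/\eta).\tag{19}$$

Third, $\eta\bar\omega\le\omega\le\bar\omega$, and so $\eta\bar\omega_u\le\omega_u\le\bar\omega_u/\eta$. By (17),
$$\operatorname{Var}(\omega_u)\ge c\,\eta\,\sigma(u)^2,\qquad\Big|\int y\,d\omega_u-f'(u)\Big|\le C\sigma(u)/\sqrt\eta.\tag{20}$$

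**The barrier.** Put $K=\sqrt{n\log(1/\eta)}$, and define
$$G_\lambda(x)=e^{-\lambda}\prod_{i=1}^nL(\lambda^{1/p}x_i),\qquad F(x)=\int_{e^{-K}}^\infty G_\lambda(x)\,\frac{d\lambda}\lambda.$$
By (18),
$$G_\lambda(x)\le e^{1-\lambda(1-f(x))}\qquad\text{for all }x\in\mathbb R^n.\tag{21}$$
Thus $F$ is the Laplace transform of a nonnegative measure and is finite on $\operatorname{int}(B_p^n)$. It is therefore smooth and convex there, and may be differentiated under the integral.

The function $F$ has the form (2). Take $t=(\lambda,y)\in[e^{-K},\infty)\times\mathbb R^n$, the kernel $\phi_t(r)=e^{-r}$, and
$$a(t)=\lambda^{1/p}y,\qquad b(t)=1+\lambda+\sum_if^*(y_i),\qquad d\mu=e^{1+\sum_if^*(y_i)}\,d\omega^{\otimes n}(y)\,\frac{d\lambda}\lambda.$$
The minimum of the slack over $y$ is $1+\lambda(1-f(x))$, so these constraints describe exactly $B_p^n$. All slacks are at least $1$ on $B_p^n$. The kernel may therefore be changed on $(0,1)$ to tend to infinity at $0$, as required in [3].

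**Estimates of the derivatives.** Fix an interior point $x$ and let $\delta=1-f(x)$. Every nonzero direction is a multiple of a vector $h$ with $f(x+h)=1$ and $f(x-h)\le1$. For such $h$ we show
$$|\nabla F(x)[h]|\le C,\qquad|\nabla^3F(x)[h,h,h]|\le C,\qquad\nabla^2F(x)[h,h]\ge e^{-CK}.\tag{22}$$

We use the standard estimate
$$\Delta(x,h):=f(x+h)-f(x)-\nabla f(x)^Th=\Theta\Big(\sum_ih_i^2(|x_i|+|h_i|)^{p-2}\Big),\tag{23}$$
valid for all $x$ and $h$ with constants depending only on $p$. It follows coordinatewise from homogeneity and compactness.

From $f(x\pm h)\le1$ we get $|\nabla f(x)^Th|\le\delta$ and $\Delta(x,h)\le2\delta$. With $\bar p=\max\{p,2\}$, estimate (23) then gives
$$f(x\pm rh)-1\le Cr^{\bar p}\delta\qquad\text{for }r\ge1.\tag{24}$$

Write $\tau=\lambda\delta$, $u=\lambda^{1/p}x$ and $v=\lambda^{1/p}h$. Then
$$g_\lambda(r):=G_\lambda(x+rh)=G_\lambda(x)\,Ee^{r\xi},\qquad\xi=\sum_iv_iy_i,$$
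where the $y_i$ are independent with laws $\omega_{u_i}$. In particular, for $r>0$ and $j=1,3$,
$$|g_\lambda^{(j)}(0)|\le j!\,r^{-j}\big(g_\lambda(r)+g_\lambda(-r)\big).$$
For $\tau\ge1$ take $r=\frac12$. Since $1-f(x\pm h/2)\ge\delta/2$, inequality (21) bounds the right side by $Ce^{-\tau/2}$. For $\tau\le1$ take $r=\tau^{-1/\bar p}$. Then (21) and (24) bound it by $C\tau^{j/\bar p}$. Integration against $d\tau/\tau$ gives the first two bounds in (22).

For the third bound let $\tau\le1$, and put $\varepsilon=(E\xi^2)^{1/2}$ and $w_i=\sigma(u_i)|v_i|$. By (20),
$$\|w\|_2\le C\varepsilon/\sqrt\eta,\qquad|\nabla f(u)^Tv|\le\varepsilon+C\sqrt{n/\eta}\,\|w\|_2.$$
Estimate (23) gives $\Delta(u,v)\le C\sum_i(w_i^2+w_i^p)$, as one sees by separating $|u_i|\le1$ from $|u_i|>1$. If $\|w\|_2\le1$, this is at most $C\sqrt n\,\|w\|_2$, and so
$$\tau=f(u+v)-f(u)=\nabla f(u)^Tv+\Delta(u,v)\le C\sqrt n\,\varepsilon/\eta.$$
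If $\|w\|_2>1$, the same bound follows from $\tau\le\|w\|_2$. By the definition of $\ell$, we conclude
$$g_\lambda''(0)=G_\lambda(x)\,\varepsilon^2\ge\frac{c\,\eta^2\tau^2}{n}\exp\Big(-\sum_i\ell(\lambda^{1/p}x_i)\Big).\tag{25}$$

It remains to find scales at which the sum in (25) is small. By (19),
$$\int_0^\infty\sum_i\ell(\lambda^{1/p}x_i)\,\frac{d\lambda}\lambda\le Cn\log(1/\eta)=CK^2.$$
The range $e^{-K}\le\tau\le1$ has measure $K$ with respect to $d\lambda/\lambda$. It lies in the domain of integration of $F$, because $\delta\le1$. By Markov's inequality, the sum is at most $2CK$ on a subset of measure at least $K/2$. Integrating (25) over this subset, and using $\log(n/\eta)\le CK$, proves the third bound in (22).

**Self-concordance.** For $\|z\|_p=1$ and $0\le r<1$, apply (22) with $x=rz$ and $h=(1-r)z$. This gives
$$\frac{d^2}{dr^2}F(rz)\ge\frac{e^{-CK}}{(1-r)^{2}}.$$
Since $F$ is even, it follows that $F$ tends to infinity uniformly at the boundary.

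Finally, write the bounds in (22) as $C_1$, $C_1$ and $1/M_1$, where $C_1\ge1$ and $M_1=e^{CK}$. Then $\varphi=C_1^2M_1^3F$ satisfies (3) with $\vartheta=C_1^4M_1^4$. This holds first for the normalized directions $h$, and then for all directions by homogeneity. Inserting the two values of $\eta$ into $K$ gives our second theorem.

**Theorem 2** *Let $1<p<\infty$, $p\ne2$, and $n\ge2$. For a suitable description* (1) *with a noncompact index set and a $\sigma$-finite measure, $B_p^n$ has a $\vartheta$-self-concordant barrier of the form* (2) *with the single kernel $e^{-r}$ and*
$$\vartheta\le e^{C\sqrt n}\ \text{ if }p<2,\qquad\vartheta\le e^{C\sqrt{n\log n}}\ \text{ if }p>2.$$

Theorems 1 and 2 establish (4). In particular, the two orders of contact discussed in [3] can be served by one kernel on $B_4^n$, once the constraints are rescaled and reweighted. The best parameter that any integral barrier achieves there is $\exp(\Theta(\sqrt{n\log n}))$.
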